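\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\la}{\lambda}
\newcommand{\wh}{\widehat}
\newcommand{\ww}{\widetilde}
\newcommand{\bz}{\bm\zeta}
\newcommand{\ip}[2]{\langle #1,#2\rangle_K}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Decentralized Minimum Error Entropy Learning under Arbitrary Local Noise:\\ Three Samples per Agent Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kernel regression over a network in which every agent has its own unknown noise distribution. These distributions need not have moments, densities, symmetry, a common centre or a common scale. We determine the minimax learning rate as an explicit function of the agents' noise levels. We then construct a decentralized algorithm that knows nothing about the noise and attains this rate, up to a factor $N^{o(1)}$ in the total sample size $N$, as soon as every agent holds three samples. It thus matches a central learner that faces Gaussian noise of the same levels and is told every variance. This holds for all noise levels when the source exponent lies in $[1/2,1]$, and down to the parametric rate for larger exponents. The number three is sharp. With two samples per agent there is a class of Gaussian networks on which no estimator is uniformly consistent, while a third sample yields a polynomial rate. The algorithm uses the R\'enyi entropy of order three of the local residuals, in place of the usual order two, and selects its scale and stopping time from the data.
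\end{abstract}

\section{Introduction}

Decentralized learning allows the agents of a network to fit a common model by talking only to their neighbours. In the applications that motivate it, such as sensor arrays or groups of laboratories, the measurements come from different instruments. Some instruments are precise, some are biased, some produce gross outliers, and an agent may hold too few measurements to tell which kind it has. This paper determines what kernel methods can learn in that situation, and how many samples an agent needs.

Let $K$ be a Mercer kernel on a compact metric space $\X$, with reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$, and write $K_x=K(x,\cdot)$. Agent $v\in\mathcal V=\{1,\dots,m\}$ holds a sample $D_v$ of pairs
\begin{equation}\label{model}
y=f_\rho(x)+\epsilon,\qquad x\sim\rho_\X,\quad \epsilon\sim P_v ,
\end{equation}
and $N=\sum_v|D_v|$. All inputs and noises are independent. The $P_v$ are \emph{arbitrary unknown probability measures on $\R$}. A constant can be moved between $f_\rho$ and the noise, so we measure errors, as is usual in minimum error entropy (MEE) learning \cite{hfwz}, by
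\[
\|f\|_\rho=\min_{c\in\R}\|f-c\|_{L^2_{\rho_\X}} .
\]
The \emph{noise level} $\tau_v$ of agent $v$ is the length of a shortest closed interval of $P_v$-measure at least $1/2$. It is finite for every distribution. For a Gaussian it is about $1.35$ standard deviations.

Our starting point is the work of Yu, Shi and Zhou \cite{ysz}, who extended decentralized kernel gradient descent \cite{rr,rrr} to robust losses $W(u^2/\sigma^2)$. Under source and capacity conditions with exponents $r$ and $s$, they obtain the rate $N^{-r/(2r+s)}$ up to logarithms. They assume identically distributed samples with Bernstein moments, at least $N^{(2r+s/2)/(2r+s)}$ samples per agent, and a scale $\sigma$ that grows polynomially, so that the algorithm is a small perturbation of least squares. They point to the interplay of robustness, decentralization and local sample size, and they name decentralized MEE as a direction for further work. Later results on distributed robust gradient descent \cite{mmg} and decentralized kernel quantile regression \cite{cwlz} also assume one common distribution. So does the theory of MEE \cite{hfwz,fhwz}, whose divide-and-conquer versions reach optimal rates with a growing scale \cite{ghw,hwz}. On a single machine, heavy-tailed noise is treated for example in \cite{chinot,mmmg}.

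Measurements of unknown and unequal precision have a separate history, mostly in finite dimension. Neyman and Scott \cite{ns} estimated a common Gaussian mean from many small groups, and Carroll and Cline \cite{cc} studied linear regression with weights estimated from a few replicates. With one observation per variance, ignorance of the variances is known to cost a polynomial factor \cite{cdkl,ly,cv}; see \cite{cs} for recent work on linear regression. We know of no earlier result that matches a learner who knows the noise levels, uniformly over all noise distributions, in nonparametric regression with bounded local sample size.

We now describe the basic step of our algorithm. Each agent divides its sample into $\lfloor|D_v|/3\rfloor$ disjoint triples. Given a triple $i$, apply the two contrasts
\[
(b_1,b_2,b_3)\longmapsto\Big(\frac{b_1-b_2}{\sqrt2},\ \frac{b_1+b_2-2b_3}{\sqrt6}\Big)
\]
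to its three functions $K_x$, to its three outputs and to its three noises. Call the results $(\phi_i,\phi_i')$, $(Y_i,Y_i')$ and $\bz_i=(\zeta_i,\zeta_i')$. For $f,\bar f\in\HK$ and $z=(z_1,z_2)\in\R^2$, put
\[
z_i(f,\bar f)=\big(Y_i-\ip f{\phi_i},\ Y_i'-\ip{\bar f}{\phi_i'}\big),\qquad
w_\sigma(z)=e^{-|z|^2/(2\sigma^2)},\qquad \psi_\sigma(z)=z_1w_\sigma(z).
\]
Let $p_\sigma$ be the density of the residual $y-f(x)$ after Gaussian smoothing at scale $\sigma$. Then $\E w_\sigma(z_i(f,f))$ is proportional to $\sigma^2\int p_\sigma^3$, so increasing it decreases the R\'enyi entropy of order three. The reason for this order is scaling. For Gaussian noise and $f=f_\rho$, $\int p_\sigma^3$ is of order $(\tau_v^2+\sigma^2)^{-1}$, like an inverse variance. The usual quantity $\int p_\sigma^2$ is of order $(\tau_v+\sigma)^{-1}$ and gives noisy agents too much weight.

Let $F$ be a set of $n_0$ triples, and let $U_i$ be independent weights, uniform on $[0,2]$. The \emph{refit} of $f$ on $F$ with parameters $(\bar f,\sigma,\wh A)$ is the function $h_t$ obtained from $h_0=0$ by
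\begin{align}
\ww Y_i&=\ip f{\phi_i}+\frac{n_0U_i}{\wh A}\,\psi_\sigma\big(z_i(f,\bar f)\big),\qquad i\in F,\label{alg1}\\
h_{l+1}&=h_l-\frac{\alpha}{n_0}\sum_{i\in F}\big(\ip{h_l}{\phi_i}-\ww Y_i\big)\phi_i ,\qquad 0\le l<t.\label{alg2}
\end{align}
Step \eqref{alg1} is local, and step \eqref{alg2} is kernel gradient descent. R\'enyi entropies of general order were used for learning in \cite{ep}. Refitting to pseudo-outputs is a classical device of robust smoothing \cite{onl}, and so is differencing to create symmetry \cite{hp}. Shrinking windows are used in \cite{ly}.

We show that these refits attain the minimax rate for the given noise levels (Theorems \ref{upper} and \ref{lower}), and that no method can do so with two samples per agent (Theorem \ref{two}). The main difficulty is that $\sigma$ may have to fall below the uniform error of the estimator, so the iteration cannot be linearized at $f_\rho$. We split the error into a part that is small pointwise and a part that is small in mean square. The weights $U_i$ and the separate function $\bar f$ make the first part an odd Lipschitz function of independent uniform variables. This yields pointwise bounds for a nonlinear iteration with no $L^\infty$ stability assumption on the kernel smoother.

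\medskip
\noindent\textbf{Notation.} We write $\ell=\log N$ and
\[
Q=\exp\big(\sqrt\ell\,\log\ell\big)=N^{o(1)} .
\]
Any fixed power of $\ell$ is $Q^{o(1)}$. In the proof of Theorem \ref{upper}, the constants $c,C$ and those hidden in $\lesssim$ depend only on the parameters $r,s,\beta,\kappa,C_0,R$ below, and $N$ is large in terms of these. An event is \emph{negligible} if its probability is at most $e^{-c\ell^2}$. A union of polynomially many negligible events is negligible. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum.

\section{Main results and discussions}

\subsubsection*{Network and decentralization}

The agents are the vertices of a connected graph and share a random seed. The algorithm combines their data only through sums of local quantities. Every agent can obtain such a sum exactly by communication between neighbours. Passing partial sums along a breadth-first spanning tree takes a number of rounds at most twice the diameter. Alternatively, let $\bm M$ be a doubly stochastic communication matrix with a spectral gap, as in \cite{ysz}, and write its characteristic polynomial as $(z-1)q(z)$. Then $q(\bm M)/q(1)=\frac1m\mathbf 1\mathbf 1^T$, so $m-1$ gossip rounds suffice. All agents therefore hold the same iterates, and the graph affects only the cost of a sum.

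\subsubsection*{Analysis framework and parameter selection}

Let $\kappa^2\ge\sup_xK(x,x)$. We use the centred integral operator
\[
L=\tfrac12\,\E\big[(K_x-K_{x'})\otimes(K_x-K_{x'})\big]\quad\text{on }\HK ,
\]
where $x,x'$ are independent with law $\rho_\X$. Thus $\|f\|_\rho^2=\ip f{Lf}$. Put $L_\la=L+\la I$. We assume that, for some $0<s\le\beta\le1$ and all $0<\la\le1$,
\begin{equation}\label{cap}
\Tr(LL_\la^{-1})\le C_0\la^{-s},\qquad \sup_{x,x'}\|L_\la^{-1/2}(K_x-K_{x'})\|_K^2\le C_0\la^{-\beta},
\end{equation}
and that, for some $r\ge1/2$,
\begin{equation}\label{source}
f_\rho=L^{r-1/2}g_\rho,\qquad\|g_\rho\|_K\le R .
\end{equation}
The first part of \eqref{cap} follows from the usual capacity condition on the uncentred operator $L_K$, because $L\preceq L_K$. The second part always holds with $\beta=1$. Condition \eqref{source} is the usual source condition for the pairwise target $f_\rho(x)-f_\rho(x')$. When the constants are eigenfunctions of $L_K$, it follows from $f_\rho\in L_K^r(L^2_{\rho_\X})$ after centring $f_\rho$.

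Set $\la_{\min}=N^{-1/\beta}$ if $r\le1$ and $\la_{\min}=N^{-1/(2r)}$ if $r>1$. Let $T$ be the total number of triples. Draw $\lceil\ell\rceil$ disjoint \emph{folds} of $n_0=\lfloor T/\lceil\ell\rceil\rfloor$ triples uniformly at random. For $\la\in[\la_{\min},1]$, put
\[
t=\lceil2\kappa^2/\la\rceil,\qquad\alpha=\frac1{\la t},\qquad a_k=\la^{-\beta/2}Q^{-k},\qquad k_\la=\min\{k\ge1:Q^{-k}\le\la^{r+s/2}\}.
\]
The \emph{run} with parameter $\la$ starts from $f^{(0)}=0$ and performs the following two steps in each epoch $k=1,\dots,k_\la$.

\begin{enumerate}
\item \emph{Calibration.} Take a fold $F$ not yet used in this run, and let $z_i=z_i(f^{(k-1)},f^{(k-1)})$. For each $\sigma$ in the grid $\mathcal S_k=\{Q^3a_{k-1}e^{j/\ell^2}:j=0,\dots,\lceil\ell^3\rceil\}$, compute
\[
\wh V(\sigma)=\sum_{i\in F}w_\sigma(z_i),\qquad\wh A(\sigma)=\sum_{i\in F}\partial_1\psi_\sigma(z_i).
\]
Let $\sigma_k$ be the smallest $\sigma\in\mathcal S_k$ such that
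\begin{equation}\label{test}
\wh A(\sigma)\ge\wh V(\sigma)/\ell\qquad\text{and}\qquad\wh V(\sigma)\ge Q^{2k+1}\sigma^2,
\end{equation}
and put $\wh A_k=\wh A(\sigma_k)$. If there is no such $\sigma$, abandon the run.
\item \emph{Fitting.} Restart from $f_{k,0}=0$. For $j=1,\dots,k$, let $f_{k,j}$ be the refit of $f_{k,j-1}$ with parameters $(f^{(j-1)},\sigma_j,\wh A_j)$, each time on a fold not yet used in this run. Put $f^{(k)}=f_{k,k}$.
\end{enumerate}

Since $k_\la\lesssim\sqrt\ell/\log\ell$, there are enough folds. The algorithm performs the runs $\la=1,\frac12,\frac14,\dots$ until one is abandoned or $\la$ falls below $\la_{\min}$. Its output $\wh f$ is the function $f^{(k_\la)}$ of the last completed run, or $0$ if there is none. If that run has parameter $\wh\la$, the number of network sums is $O(\ell/\wh\la)$. No information about the $P_v$ is used.

\subsubsection*{Main results}

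The learning rate is described by the increasing function
\begin{equation}\label{Gamma}
\Gamma(\la)=\sum_{v}\frac{|D_v|\,\la^{2r+s}}{\tau_v^2+\la^{2r+s-\beta}},\qquad\la>0 .
\end{equation}
Let $\la_*$ be the solution of $\Gamma(\la_*)=1$. Note that $\Gamma(\la)/\la^\beta$ is nondecreasing and at most $N$, so $\la_*\ge N^{-1/\beta}$.

\begin{thm}\label{upper}
Assume \eqref{model}, \eqref{cap} and \eqref{source}, and let $|D_v|\ge3$ for all $v$. There are $N_0$ and $c>0$, depending only on $r,s,\beta,\kappa,C_0,R$, with the following property. For every $N\ge N_0$, every connected network and all distributions $P_1,\dots,P_m$, with probability at least $1-e^{-c\log^2N}$, the estimator held by every agent satisfies
\[
\|\wh f-f_\rho\|_\rho\le Q^{1+11r/\beta}\,(\la_*\vee\la_{\min})^r .
\]
The right side is $N^{o(1)}\la_*^r$ for $\frac12\le r\le1$, and $N^{o(1)}(\la_*^r\vee N^{-1/2})$ for $r>1$.
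\end{thm}

The next theorem shows that $\la_*^r$ cannot be improved, even by a central learner who knows all the noise distributions.

\begin{thm}\label{lower}
Let $r\ge\frac12$ and $0<s\le\beta\le1$. Fix any sample sizes $|D_v|$ and any levels $\tau_v\ge0$, and let $P_v$ be the centred Gaussian of level $\tau_v$. There are $\X$, $K$ and $\rho_\X$ satisfying \eqref{cap} with $\kappa=1$ and $C_0=4$ such that every estimator $\ww f$ obeys
\[
\sup_{f_\rho}\E\|\ww f-f_\rho\|_\rho^2\ge c\,(\la_*\wedge1)^{2r}.
\]
The supremum is over \eqref{source} with $R=1$, and $c>0$ depends only on $r$ and $\beta$.
\end{thm}

To read the rate, suppose first that all $\tau_v\ge1$ and that $N_{\rm eff}=\sum_v|D_v|/\tau_v^2\ge2$. Then $\la_*^r$ is of order
\[
N_{\rm eff}^{-r/(2r+s)},
\]
which is the rate of inverse-variance weighting, and Theorem \ref{upper} attains it for every $r\ge1/2$. This is so although variances may not exist, and three samples could not estimate them if they did. When all levels are of order one, we recover the classical exponent $r/(2r+s)$ of \cite{cdv,ysz}, now with up to $N/3$ agents and no moment condition. The second term in the denominator of \eqref{Gamma} limits the value of very precise agents. For instance, $N_1$ noiseless samples hidden in the network give $\la_*\le N_1^{-1/\beta}$. Adding agents, however noisy, never increases $\la_*$.

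Our last theorem shows that the local sample size in Theorem \ref{upper} is the smallest possible. Let $\mathcal P_m$ be the set of tuples $(P_1,\dots,P_m)$ of Gaussian distributions, with arbitrary means, of which at least $m^{1/4}$ have variance one.

\begin{thm}\label{two}
Fix any $K$ and $\rho_\X$ with $L\ne0$, any $r\ge\frac12$ and any $R>0$. There is $c>0$ such that, if $m$ is large and $|D_v|\le2$ for all $v$, every estimator $\ww f$ obeys
\[
\sup_{f_\rho,\ (P_v)\in\mathcal P_m}\mathbb P\big(\|\ww f-f_\rho\|_\rho\ge c\big)\ge\frac14,
\]
where $f_\rho$ ranges over \eqref{source}.
\end{thm}

With $|D_v|=3$, every tuple in $\mathcal P_m$ has $\la_*\le m^{-1/(4(2r+s))}$. Theorem \ref{upper} then gives the error $m^{-r/(4(2r+s))+o(1)}$ uniformly on the same class.

These results have limits. The factor $N^{o(1)}$ is larger than any power of $\log N$, and our tuning is designed for the proof rather than for moderate $N$. As in \cite{ysz}, the regularity and capacity exponents are known to the algorithm. Unlike \cite{ysz}, we take each agent's noise to be independent of its inputs; without some such restriction, arbitrary noise leaves $f_\rho$ unidentifiable. We do not try to minimize communication.

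\section{Key decomposition and basic lemmas}

In this and the next three sections we fix a dyadic $\la\in[\la_{\min},1]$ and study its run, whether or not the algorithm reaches it. Put
\[
\|f\|_\la=\|L_\la^{1/2}f\|_K\ge\|f\|_\rho,\qquad\Pi=LL_\la^{-1},\qquad\ww\phi_i=L_\la^{-1/2}\phi_i,\qquad\ww\phi_i'=L_\la^{-1/2}\phi_i' .
\]
The coefficients of each contrast have sum zero and Euclidean norm one. Together with \eqref{cap}, this gives
\begin{equation}\label{feat}
\E\,\ww\phi_i\otimes\ww\phi_i=\E\,\ww\phi_i'\otimes\ww\phi_i'=\Pi,\qquad\|\ww\phi_i\|_K^2\vee\|\ww\phi_i'\|_K^2\le C_0\la^{-\beta}.
\end{equation}
With $b=r+(s-\beta)/2\in(0,r]$, the definition of $k_\la$ gives
\begin{equation}\label{ak}
a_{k-1}\ge\la^b\ge\la^r\qquad(1\le k\le k_\la).
\end{equation}

For a fold $F$, let $L_F=\frac1{n_0}\sum_{i\in F}\phi_i\otimes\phi_i$ and $G_F=\alpha\sum_{l<t}(I-\alpha L_F)^l$. If $F$ is the fold used for $f_{k,j}$, define
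\[
\Phi_{k,j}(g,\bar g)=G_F\Big[L_Fg-\frac1{\wh A_j}\sum_{i\in F}U_i\,\psi_{\sigma_j}\big(\zeta_i+\ip g{\phi_i},\ \zeta_i'+\ip{\bar g}{\phi_i'}\big)\phi_i\Big].
\]
We introduce an auxiliary sequence by
\[
e^{(0)}=e_{k,0}=f_\rho,\qquad e_{k,j}=\Phi_{k,j}\big(e_{k,j-1},e^{(j-1)}\big),\qquad e^{(k)}=e_{k,k}.
\]

\begin{pro}\label{decomp}
We have $f_\rho-f_{k,j}=e_{k,j}+u_{k,j}$, where $u^{(0)}=u_{k,0}=0$, $u^{(k)}=u_{k,k}$ and
\[
u_{k,j}=(I-\alpha L_F)^tf_\rho+\Phi_{k,j}\big(e_{k,j-1}+u_{k,j-1},\,e^{(j-1)}+u^{(j-1)}\big)-\Phi_{k,j}\big(e_{k,j-1},e^{(j-1)}\big).
\]
\end{pro}

\begin{proof}
Iteration \eqref{alg2} gives $f_{k,j}=G_F\frac1{n_0}\sum_{i\in F}\ww Y_i\phi_i$, and $I-G_FL_F=(I-\alpha L_F)^t$. Substituting \eqref{alg1},
\[
f_\rho-f_{k,j}=(I-\alpha L_F)^tf_\rho+\Phi_{k,j}\big(f_\rho-f_{k,j-1},\,f_\rho-f^{(j-1)}\big).
\]
Subtract the recursion for $e_{k,j}$.
\end{proof}

Each of the functions $\chi=w_\sigma$, $\psi_\sigma/\sigma$, $\partial_1\psi_\sigma$ is $w_\sigma$ times a fixed polynomial in $z/\sigma$. Hence
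\begin{equation}\label{env}
|\chi(z+d)|+\sigma|\nabla\chi(z+d)|+\sigma|\partial_\sigma\chi(z+d)|\lesssim w_{2\sigma}(z)\qquad(z\in\R^2,\ |d|\le\sigma).
\end{equation}
The next lemma, and the symmetry of $\bz_i$ in its first coordinate, are all that we use about the noise.

\begin{lem}\label{entropy}
For a triple $i$ of agent $v$, let $V_i(\sigma)=\E w_\sigma(\bz_i)$ and $A_i(\sigma)=\E\,\partial_1\psi_\sigma(\bz_i)$.
\begin{enumerate}
\item[(a)] $V_i(\sigma)$ is nondecreasing and $V_i(\sigma)/\sigma^2$ is nonincreasing.
\item[(b)] $\E w_{2\sigma}(\bz_i+d)\le4V_i(\sigma)$ for every $d\in\R^2$.
\item[(c)] $V_i(\sigma)\gtrsim\sigma^2/(\sigma^2+\tau_v^2)$.
\item[(d)] $A_i=V_i-\frac\sigma2\partial_\sigma V_i$, $\ 0\le A_i\le V_i\le1$, and $\sigma|\partial_\sigma V_i|+\sigma|\partial_\sigma A_i|\lesssim V_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density and $p_\sigma=P_v*\varphi_\sigma$. If $z$ is the pair of contrasts of $(b_1,b_2,b_3)$ and $\bar b$ is their mean, then
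\[
|z|^2=\sum_j(b_j-\bar b)^2=\frac13\sum_{j<l}(b_j-b_l)^2 .
\]
Completing the square gives $w_\sigma(z)=2\pi\sqrt3\,\sigma^2\int\prod_j\varphi_\sigma(y-b_j)\,dy$. Write $d$ as the pair of contrasts of some $(\delta_1,\delta_2,\delta_3)$. By independence and H\"older's inequality,
\begin{equation}\label{cubic}
\E w_\sigma(\bz_i+d)=2\pi\sqrt3\,\sigma^2\int\prod_{j=1}^3p_\sigma(y-\delta_j)\,dy\le2\pi\sqrt3\,\sigma^2\int p_\sigma^3=V_i(\sigma).
\end{equation}
The function $w_\sigma$ increases with $\sigma$, and further smoothing does not increase $\int p_\sigma^3$. This proves (a). Applying \eqref{cubic} at scale $2\sigma$ then proves (b).

The density $p_\sigma$ gives mass at least $1/4$ to an interval of length $\tau_v+2\sigma$. By H\"older's inequality, $\int p_\sigma^3\ge4^{-3}(\tau_v+2\sigma)^{-2}$, which is (c).

The three noises are exchangeable and $|\bz_i|$ is a symmetric function of them. Hence $\E[\zeta_i^2w_\sigma(\bz_i)]=\frac12\E[|\bz_i|^2w_\sigma(\bz_i)]$. Since $\partial_1\psi_\sigma=(1-z_1^2/\sigma^2)w_\sigma$ and $\sigma\partial_\sigma w_\sigma=|z|^2\sigma^{-2}w_\sigma$, the identity in (d) follows. The inequalities follow from (a), (b) and \eqref{env}.
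\end{proof}

Put $V=\frac{n_0}T\sum_iV_i$ and $A=\frac{n_0}T\sum_iA_i$, where the sums run over all triples. Bernstein's inequality remains valid for sampling without replacement \cite[Theorem 4]{hoeffding}. So, outside a negligible event,
\begin{equation}\label{fold}
\Big|\sum_{i\in F}V_i(\sigma)-V(\sigma)\Big|+\Big|\sum_{i\in F}A_i(\sigma)-A(\sigma)\Big|\lesssim\ell\sqrt{V(\sigma)}+\ell^2
\end{equation}
for all folds $F$ and all $\sigma$ in the deterministic grids $\mathcal S_k$. The folds are independent of the data. From now on we fix folds that satisfy \eqref{fold}.

We use the following operator Bernstein inequality; see \cite[Theorem 7.7.1]{tropp} and, for Hilbert spaces, \cite{minsker}. Let $X_i$ be independent centred self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le B$ and $\sum_i\E X_i^2\preceq S$. Then, for $y\ge\|S\|^{1/2}+B/3$,
\begin{equation}\label{bern}
\mathbb P\Big(\Big\|\sum_iX_i\Big\|>y\Big)\le14\,\frac{\Tr S}{\|S\|}\exp\Big(-\frac{y^2/2}{\|S\|+By/3}\Big).
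\end{equation}

\begin{lem}\label{operator}
Let $F$ be a fold and $\nu\ge\frac12Q^9\la^{-\beta}$. For $i\in F$, let $\omega_i$ be a function of the triple $i$ and of $U_i$, with $|\omega_i|\lesssim1$. Suppose that the conditional mean of $|\omega_i|$ given the inputs is at most a number $p_i$, where $\sum_{i\in F}p_i\lesssim\nu$. Then, outside a negligible event, $Z=\sum_{i\in F}\omega_i\,\ww\phi_i\otimes\ww\phi_i$ satisfies
\[
\|Z-\E Z\|\le Q^{-4}\nu\qquad\text{and}\qquad\|Z\|\lesssim\nu .
\]
The same holds with $\ww\phi_i'$ in place of $\ww\phi_i$.
\end{lem}

\begin{proof}
By \eqref{feat}, $\|\E Z\|\lesssim\nu$. Also by \eqref{feat}, inequality \eqref{bern} applies with $B=C\la^{-\beta}$ and $S=C\nu\la^{-\beta}(\Pi+\Pi_0)$, where $\Pi_0$ is any orthogonal projection of rank one. Here $\Tr S/\|S\|\le1+C_0\la^{-s}\lesssim N$. For $y=Q^{-4}\nu$ the exponent in \eqref{bern} is at most $-cQ$.
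\end{proof}

The next lemma is the standard spectral estimate for gradient descent \cite{yrc,bm}.

\begin{lem}\label{filter}
If $\|L_\la^{-1/2}(L_F-L)L_\la^{-1/2}\|\le\frac12$, then $\|L_\la^{1/2}G_FL_\la^{1/2}\|\le4$. Outside a negligible event, the same hypothesis implies $\|(I-\alpha L_F)^tf_\rho\|_\la\lesssim\ell^2\la^r$.
\end{lem}

\begin{proof}
We have $L_\la\preceq2(L_F+\la I)$ and $\alpha\|L_F\|\le1$. For $0\le z\le1/\alpha$ and fixed $q>0$,
\[
(z+\la)\,\alpha\sum_{l<t}(1-\alpha z)^l\le2,\qquad(z+\la)^q(1-\alpha z)^t\le(z+\la)^qe^{-z/\la}\lesssim\la^q .
\]
This gives the first claim. If $r\le1$, the L\"owner--Heinz inequality gives $\|(L_F+\la I)^{1/2-r}L^{r-1/2}\|\le\sqrt2$, and the second claim follows from \eqref{source}.

Let $r>1$, $q=r-\frac12$ and $\varepsilon=\|L-L_F\|_{\rm HS}$. Since $n_0\gtrsim N/\ell$, Hoeffding's inequality in Hilbert space \cite{pinelis} gives $\varepsilon\lesssim\ell/\sqrt{n_0}\lesssim\ell^2N^{-1/2}\le\ell^2\la^r$ outside a negligible event. We have $\|L^q-L_F^q\|\lesssim\varepsilon^{q\wedge1}$. This follows from operator monotonicity if $q\le1$, and from the Lipschitz bound in Hilbert--Schmidt norm if $q>1$. Writing $L^q=L_F^q+(L^q-L_F^q)$, we get
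\[
\|(I-\alpha L_F)^tf_\rho\|_\la\lesssim\la^r+\la^{1/2}\varepsilon^{q\wedge1}\lesssim\la^r+\varepsilon .
\]
For $q<1$ the last step uses $\la^{1/2}\varepsilon^q\le(\la\vee\varepsilon)^r$ and $\varepsilon\le1$.
\end{proof}

\begin{lem}\label{odd}
Let $\gamma=(\gamma_0,\gamma_1,\dots,\gamma_n)$ have independent coordinates, with $\gamma_0$ a fair sign and the others uniform on $[-2,2]$. Let $\Omega=-\Omega$ be a measurable set of values of $\gamma$. Suppose that $e:\Omega\to\HK$ is odd and $\|e(\gamma)-e(\ww\gamma)\|_\la\le\delta|\gamma-\ww\gamma|$ on $\Omega$, where $|\cdot|$ is the Euclidean norm. Then
\[
\E\big[\mathbf 1_\Omega\exp(cX^2/\delta^2)\big]\le2
\]
for an absolute $c>0$, both for $X=\ip e\phi/\|L_\la^{-1/2}\phi\|_K$ with any fixed $\phi\in\HK$, and for $X=\|e\|_\rho/\sqrt{\Tr\Pi}$. Here $0/0=0$.
\end{lem}

\begin{proof}
The first $X$ is a real, odd, $\delta$-Lipschitz function on $\Omega$. Extend it to a $\delta$-Lipschitz function on $\R^{n+1}$ and take the odd part of the extension. This does not change $X$ on $\Omega$, and now $\E X=0$. The conditional means given $\gamma_0=1$ and $\gamma_0=-1$ differ by at most $2\delta$, so both lie in $[-\delta,\delta]$. A uniform variable is a Lipschitz function of a standard Gaussian. Gaussian concentration, conditionally on $\gamma_0$, therefore gives the claim.

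Let $(\pi_l,\xi_l)$ be the eigenpairs of $\Pi$. Then $\|e\|_\rho^2=\sum_l\pi_l\ip e{L_\la^{1/2}\xi_l}^2$. So the square of the second $X$ is a convex combination of squares of variables of the first kind, and Jensen's inequality finishes the proof.
\end{proof}

\section{Estimates on the calibration step}

We call epoch $k$ \emph{calibrated} if it selects a scale $\sigma_k$ and
\begin{equation}\label{cal}
V(\sigma_k)\ge\tfrac12Q^{2k+1}\sigma_k^2,\qquad\wh A_k\ge\frac{V(\sigma_k)}{2\ell},\qquad|\wh A_k-A(\sigma_k)|\le Q^{-2}V(\sigma_k).
\end{equation}
Every $\sigma\in\mathcal S_k$ satisfies $Q^{2k+1}\sigma^2\ge Q^9\la^{-\beta}$. So for a calibrated epoch,
\begin{equation}\label{enough}
n_0\ge V(\sigma_k)\ge\tfrac12Q^9\la^{-\beta},
\end{equation}
and the left side of \eqref{fold} at $\sigma_k$ is at most $Q^{-4}V(\sigma_k)$.

\begin{pro}\label{calibration}
Outside a negligible event, the following hold whenever epoch $k$ is reached and $\|f_\rho-f^{(k-1)}\|_\rho\le Q^{1/2}a_{k-1}$.
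\begin{enumerate}
\item[(a)] If the run is not abandoned in epoch $k$, then epoch $k$ is calibrated.
\item[(b)] If $V(\la^b)\ge Q^{10}\la^{-\beta}$, then the run is not abandoned in epoch $k$.
\end{enumerate}
\end{pro}

\begin{proof}
Condition on the earlier epochs and put $g=f_\rho-f^{(k-1)}$. On the calibration fold, $z_i=\bz_i+d_i$, where $d_i=(\ip g{\phi_i},\ip g{\phi_i'})$ is independent of $\bz_i$. For $\sigma\in\mathcal S_k$ we have $\E|d_i|\le\sqrt2\|g\|_\rho\le\sqrt2Q^{-5/2}\sigma$. Let $\chi$ be $w_\sigma$ or $\partial_1\psi_\sigma$. By \eqref{env} and Lemma \ref{entropy}(b), we have $|\chi|\lesssim1$, $\E\chi(z_i)^2\lesssim V_i(\sigma)$ and
\[
|\E\chi(z_i)-\E\chi(\bz_i)|\lesssim\E\Big[\frac{|d_i|}\sigma\int_0^1w_{2\sigma}(\bz_i+\theta d_i)\,d\theta\Big]\lesssim Q^{-5/2}V_i(\sigma).
\]
Bernstein's inequality and \eqref{fold} show that, outside a negligible event, for all $\sigma\in\mathcal S_k$,
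\begin{equation}\label{acc}
|\wh V-V|+|\wh A-A|\le C\big(Q^{-5/2}V+\ell\sqrt V+\ell^2\big)\le Q^{-2}(V\vee Q^6).
\end{equation}
If \eqref{test} holds, then $\wh V\ge Q^9$, and \eqref{acc} forces $V\ge Q^6$. Now \eqref{test} and \eqref{acc} give \eqref{cal}. This proves (a).

For (b), let $\underline\sigma=Q^3a_{k-1}$. By \eqref{ak} and Lemma \ref{entropy}(a),
\[
V(\underline\sigma)\ge Q^{10}\la^{-\beta}=Q^{2k+2}\underline\sigma^2 .
\]
Since $V\le N$, the function $V(\sigma)\sigma^{-2+8/\ell}$ attains its maximum over $[\underline\sigma,\infty)$ at some $\sigma_*\le N\underline\sigma$. Its derivative there is nonpositive, which by Lemma \ref{entropy}(d) means that
\[
A(\sigma_*)\ge4V(\sigma_*)/\ell .
\]
Comparing its values at $\sigma_*$ and $\underline\sigma$ gives
\[
V(\sigma_*)/\sigma_*^2\ge N^{-8/\ell}\,V(\underline\sigma)/\underline\sigma^2\ge e^{-8}Q^{2k+2}.
\]
There is a grid point $\sigma\in[\sigma_*,\sigma_*e^{1/\ell^2}]$. By Lemma \ref{entropy}(d), moving to it changes $V$ and $A$ by at most $CV(\sigma_*)/\ell^2$. Hence $A(\sigma)\ge3V(\sigma)/\ell$ and $V(\sigma)\ge2Q^{2k+1}\sigma^2$. By \eqref{acc}, this $\sigma$ satisfies \eqref{test}.
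\end{proof}

\section{Estimates on $e_{k,j}$}

The following proposition is the core of the analysis. The maximum in it runs over all triples in the network.

\begin{pro}\label{noise}
Outside a negligible event, if epochs $1,\dots,k$ are calibrated, then
\begin{equation}\label{ebound}
\max_i|\ip{e^{(k)}}{\phi_i'}|\le\ell a_k\qquad\text{and}\qquad\|e^{(k)}\|_\rho\le\ell Q^{-k}\la^{-s/2}.
\end{equation}
\end{pro}

\begin{proof}
For $k=0$ the bounds hold because $\|f_\rho\|_K\lesssim1$. Let $k\ge1$. It suffices to show that the following event is negligible: epochs $1,\dots,k$ are calibrated, and \eqref{ebound} holds for all indices below $k$ but fails for $k$.

\emph{Step 1: operator bounds.} Condition on the run up to the end of the calibration step of epoch $k$. Let $F$ be the fold used for $f_{k,j}$, and write $\sigma=\sigma_j$, $V=V(\sigma_j)$ and $A=A(\sigma_j)$. Apply Lemma \ref{operator} with weights $1$ and $\nu=n_0$, and then with weights $U_i\partial_1\psi_\sigma(\bz_i)$ or $w_{2\sigma}(\bz_i)$ and $\nu=V$. The hypotheses follow from \eqref{env}, Lemma \ref{entropy}(b), \eqref{fold} and \eqref{enough}. Recall that $\E U_i=1$ and that the noises are independent of the inputs. Outside a negligible event we obtain, for all $j\le k$,
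\begin{equation}\label{ops}
\begin{gathered}
\|L_\la^{-1/2}L_FL_\la^{-1/2}-\Pi\|\le Q^{-4},\qquad
\Big\|\sum_{i\in F}w_{2\sigma}(\bz_i)\,\ww\phi_i\otimes\ww\phi_i\Big\|\le CV,\\
\Big\|\sum_{i\in F}U_i\,\partial_1\psi_\sigma(\bz_i)\,\ww\phi_i\otimes\ww\phi_i-A\Pi\Big\|\le2Q^{-4}V .
\end{gathered}
\end{equation}

\emph{Step 2: symmetry.} Condition further on all inputs in the network, and on $(|\zeta_i|,\zeta_i')$ for the triples in the $k$ fitting folds of epoch $k$. This fixes $e^{(0)},\dots,e^{(k-1)}$ and determines whether they satisfy \eqref{ebound}; assume that they do. Exchanging the first two noises of a triple changes the sign of $\zeta_i$ and preserves $\zeta_i'$. Therefore the variables $\gamma_i=U_i\sgn\zeta_i$ of these folds are conditionally independent and uniform on $[-2,2]$. When $\zeta_i=0$, we use an independent fair sign.

Add an independent fair sign $\gamma_0$, and replace the starting point $e_{k,0}$ by $\gamma_0f_\rho$, leaving the second arguments $e^{(j-1)}$ unchanged. The original sequence is the case $\gamma_0=1$, and conditioning on this at most doubles probabilities. The recursion now reads
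\[
e_{k,j}(\gamma)=G_F\Big[L_Fe_{k,j-1}(\gamma)-\frac1{\wh A_j}\sum_{i\in F}\Xi_i\big(\gamma_i,\ip{e_{k,j-1}(\gamma)}{\phi_i}\big)\phi_i\Big],
\]
with the fixed functions
\[
\Xi_i(\theta,d)=|\theta|\,\psi_{\sigma_j}\big(|\zeta_i|\sgn\theta+d,\ \zeta_i'+\ip{e^{(j-1)}}{\phi_i'}\big).
\]
Since $\psi_\sigma$ is odd in its first argument, $\Xi_i(-\theta,-d)=-\Xi_i(\theta,d)$. Hence every $e_{k,j}$ is an odd function of $\gamma$.

Let $\Omega_0$ be the set of $\gamma$ for which \eqref{ops} holds for all $j\le k$. The functions $w_{2\sigma}$ and $\partial_1\psi_\sigma$ are even in their first argument, so \eqref{ops} depends on $\gamma$ only through $U_i=|\gamma_i|$. For $j\ge1$, let
\[
\Omega_j=\Omega_{j-1}\cap\Big\{\max_i\big(|\ip{e_{k,j}}{\phi_i}|\vee|\ip{e_{k,j}}{\phi_i'}|\big)\le\ell a_j\Big\}.
\]
All these sets are symmetric. The bound that defines $\Omega_j$ holds automatically for $j=0$.

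\emph{Step 3: Lipschitz bound.} We claim that for $j\ge1$ the map $e_{k,j}$ is $Q^{-j}$-Lipschitz on $\Omega_{j-1}$ in the norm $\|\cdot\|_\la$. Let $\gamma,\ww\gamma\in\Omega_{j-1}$, and put
\[
\Delta_j=e_{k,j}(\gamma)-e_{k,j}(\ww\gamma),\qquad d_i=\ip{e_{k,j-1}(\gamma)}{\phi_i},\qquad\ww d_i=\ip{e_{k,j-1}(\ww\gamma)}{\phi_i}.
\]
The numbers $|d_i|$, $|\ww d_i|$ and $|\ip{e^{(j-1)}}{\phi_i'}|$ are at most $\ell a_{j-1}\le\ell Q^{-3}\sigma$. By the mean value theorem and \eqref{env},
\[
\Xi_i(\gamma_i,d_i)-\Xi_i(\gamma_i,\ww d_i)=|\gamma_i|\big(\partial_1\psi_\sigma(\bz_i)+\varepsilon_i\big)(d_i-\ww d_i),\qquad|\varepsilon_i|\lesssim\ell Q^{-3}w_{2\sigma}(\bz_i).
\]
The function $\theta\mapsto\Xi_i(\theta,\ww d_i)$ is continuous, and linear on each half-line. By \eqref{env} again,
\[
\eta_i:=\Xi_i(\gamma_i,\ww d_i)-\Xi_i(\ww\gamma_i,\ww d_i)\qquad\text{satisfies}\qquad|\eta_i|\lesssim\sigma w_{2\sigma}(\bz_i)|\gamma_i-\ww\gamma_i| .
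\]
Consequently,
\[
\Delta_j=G_F\Big[B\Delta_{j-1}-\frac1{\wh A_j}\sum_{i\in F}\eta_i\phi_i\Big],\qquad
B=L_F-\frac1{\wh A_j}\sum_{i\in F}|\gamma_i|\big(\partial_1\psi_\sigma(\bz_i)+\varepsilon_i\big)\phi_i\otimes\phi_i .
\]
By \eqref{ops} and \eqref{cal},
\[
\|L_\la^{-1/2}BL_\la^{-1/2}\|\le Q^{-4}+\frac{|\wh A_j-A|+2Q^{-4}V+C\ell Q^{-3}V}{\wh A_j}\lesssim\ell Q^{-2}.
\]
For a unit vector $h\in\HK$, the Cauchy--Schwarz inequality, $w_{2\sigma}\le1$ and \eqref{ops} give
\[
\Big|\sum_{i\in F}\eta_i\ip{\ww\phi_i}h\Big|\lesssim\sigma|\gamma-\ww\gamma|\Big(\sum_{i\in F}w_{2\sigma}(\bz_i)\ip{\ww\phi_i}h^2\Big)^{1/2}\lesssim\sigma\sqrt V\,|\gamma-\ww\gamma| .
\]
Moreover, $\sigma\sqrt V/\wh A_j\lesssim\ell Q^{-j-1/2}$ by \eqref{cal}. The first part of Lemma \ref{filter} now yields
\[
\|\Delta_j\|_\la\le C\ell Q^{-2}\|\Delta_{j-1}\|_\la+C\ell Q^{-j-1/2}|\gamma-\ww\gamma| .
\]
Since $\|\Delta_0\|_\la\lesssim|\gamma-\ww\gamma|$, the claim follows by induction on $j$.

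\emph{Step 4: concentration.} Apply Lemma \ref{odd} to $e_{k,j}$ on $\Omega_{j-1}$, with $\delta=Q^{-j}$. By \eqref{feat} and a union bound over the triples, $\Omega_{j-1}\setminus\Omega_j$ has conditional probability at most $CNe^{-c\ell^2}$. By \eqref{cap}, the event $\Omega_{k-1}\cap\{\|e_{k,k}\|_\rho>\ell Q^{-k}\la^{-s/2}\}$ has conditional probability at most $2e^{-c\ell^2}$. Integrate these bounds and add the probability, estimated in Step 1, that \eqref{ops} fails. This completes the proof.
\end{proof}

\section{Estimates on $u_{k,j}$}

The remainder $u_{k,j}$ carries the approximation error, and it may exceed $\sigma_j$ at some inputs. We do not show that it contracts. Lemma \ref{entropy}(b), which holds for shifts of any size, shows that each refit enlarges it only by a logarithmic factor.

\begin{pro}\label{remainder}
Outside a negligible event, if epochs $1,\dots,k$ are calibrated, then $\|u^{(k)}\|_\la\le Q^{1/4}\la^r$.
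\end{pro}

\begin{proof}
Condition on the run before the fold $F$ for $f_{k,j}$ is used. Write $\sigma=\sigma_j$, $V=V(\sigma_j)$, $u=u_{k,j-1}$ and $\bar u=u^{(j-1)}$. For $i\in F$, put
\[
\bm e_i=\big(\ip{e_{k,j-1}}{\phi_i},\ip{e^{(j-1)}}{\phi_i'}\big),\qquad\bm u_i=\big(\ip u{\phi_i},\ip{\bar u}{\phi_i'}\big),
\]
and
\[
\omega_i=\int_0^1w_{2\sigma}(\bz_i+\bm e_i+\theta\bm u_i)\,d\theta .
\]
The vectors $\bm e_i$ and $\bm u_i$ depend only on the inputs of triple $i$. By Lemma \ref{entropy}(b), the conditional mean of $\omega_i\in[0,1]$ given the inputs is at most $4V_i(\sigma)$. By Lemma \ref{operator}, outside a negligible event, the hypothesis of Lemma \ref{filter} holds and
\[
\Big\|\sum_{i\in F}\omega_i\,\ww\phi_i\otimes\ww\phi_i\Big\|+\Big\|\sum_{i\in F}\omega_i\,\ww\phi_i'\otimes\ww\phi_i'\Big\|\lesssim V .
\]
By \eqref{env}, the difference $\eta_i=\psi_\sigma(\bz_i+\bm e_i+\bm u_i)-\psi_\sigma(\bz_i+\bm e_i)$ satisfies $|\eta_i|\lesssim\omega_i|\bm u_i|$. So for every unit vector $h\in\HK$,
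\[
\Big|\sum_{i\in F}U_i\eta_i\ip{\ww\phi_i}h\Big|\lesssim\Big(\sum_{i\in F}\omega_i|\bm u_i|^2\Big)^{1/2}\Big(\sum_{i\in F}\omega_i\ip{\ww\phi_i}h^2\Big)^{1/2}\lesssim V\big(\|u\|_\la+\|\bar u\|_\la\big).
\]
Proposition \ref{decomp}, Lemma \ref{filter} and $V/\wh A_j\le2\ell$ now give
\[
\|u_{k,j}\|_\la\le C\ell^2\la^r+C\ell\big(\|u_{k,j-1}\|_\la+\|u^{(j-1)}\|_\la\big).
\]
Outside a negligible event this holds for all pairs $(k,j)$ at once, and induction on $j$ gives $\|u_{k,j}\|_\la\le\ell^{3j}\la^r$. Finally, $k\lesssim\sqrt\ell/\log\ell$ implies $\ell^{3k}\le e^{C\sqrt\ell}\le Q^{1/4}$.
\end{proof}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
There are $O(\ell)$ values of $\la$. Discard the negligible events of \eqref{fold} and Propositions \ref{calibration}--\ref{remainder} for all of them.

Fix a run. If epochs $1,\dots,k$ are calibrated, where $k\ge0$, then Propositions \ref{decomp}, \ref{noise} and \ref{remainder} give
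\begin{equation}\label{total}
\|f_\rho-f^{(k)}\|_\rho\le\ell Q^{-k}\la^{-s/2}+Q^{1/4}\la^r .
\end{equation}
For $k<k_\la$ the right side is at most $Q^{1/2}a_k$, by $s\le\beta$ and \eqref{ak}. So Proposition \ref{calibration} applies to epoch $k+1$. Induction on $k$ gives two conclusions.
\begin{enumerate}
\item[(i)] Every completed run has error at most $Q^{1/2}\la^r$. This is \eqref{total} at $k=k_\la$.
\item[(ii)] Every run with $V(\la^b)\ge Q^{10}\la^{-\beta}$ is completed.
\end{enumerate}

Agent $v$ has at least $|D_v|/5$ triples, and $n_0/T\gtrsim1/\ell$. Since $2b=2r+s-\beta$, Lemma \ref{entropy}(c) gives, for $\la\ge\la_*$,
\[
\la^\beta V(\la^b)\gtrsim\frac{\la^\beta}\ell\sum_v\frac{|D_v|\la^{2b}}{\tau_v^2+\la^{2b}}=\frac{\Gamma(\la)}\ell\ge\frac{(\la/\la_*)^\beta}\ell .
\]
By (ii), every run with $\la\ge\la_1:=Q^{11/\beta}\la_*\vee\la_{\min}$ is completed. If $\la_1\le1$, the last completed run has $\wh\la\le2\la_1$, and (i) bounds the error by $Q^{1/2}(2\la_1)^r\le Q\la_1^r$. If $\la_1>1$, the error is at most $Q^{1/2}\vee\|f_\rho\|_\rho\le Q\la_1^r$. In both cases the theorem follows.
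\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\la=8^{-1/\beta}(\la_*\wedge1)$, so that $\Gamma(\la)\le1/8$. Let $d=\lfloor\la^{-s}\rfloor$ and $\X=\{0,\pm1,\dots,\pm d\}$. Give each nonzero point mass $\la^\beta/2$, and give the remaining mass to $0$. This is possible because $s\le\beta$. Define
\[
h_j=\mathbf 1_{\{j\}}-\mathbf 1_{\{-j\}},\qquad K(x,x')=\la^{1-\beta}\sum_{j=1}^dh_j(x)h_j(x').
\]
The $h_j$ are centred and orthogonal, with $\|h_j\|_\rho^2=\la^\beta$ and $\|h_j\|_K^2=\la^{\beta-1}$. Hence $L=\la I$ and $K(x,x)\le1$. For all $\mu>0$,
\[
\Tr(LL_\mu^{-1})=\frac{d\la}{\la+\mu}\le\mu^{-s},\qquad\|L_\mu^{-1/2}(K_x-K_{x'})\|_K^2\le\frac{4\la^{1-\beta}}{\la+\mu}\le4\mu^{-\beta},
\]
which is \eqref{cap}. Let $a=\la^{r+(s-\beta)/2}$ and $f_\omega=a\sum_j\omega_jh_j$ for $\omega\in\{0,1\}^d$. Then $\|L^{1/2-r}f_\omega\|_K^2\le da^2\la^{\beta-2r}\le1$, so \eqref{source} holds.

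The standard deviation of $P_v$ is at least $\tau_v/2$. So the Hellinger affinity between $P_v$ and its shift by $a$ is at least $1-(1\wedge a^2/\tau_v^2)\ge1-2a^2/(\tau_v^2+a^2)$. If $\omega$ and $\omega'$ differ in one coordinate, a sample distinguishes them only when its input lies in a set of mass $\la^\beta$. The affinity between the two laws of the whole data set is therefore at least
\[
1-\sum_v|D_v|\,\la^\beta\frac{2a^2}{\tau_v^2+a^2}=1-2\Gamma(\la)\ge\frac34 .
\]
With $\theta_j=(\ww f(j)-\ww f(-j))/2$, Bessel's inequality gives $\|\ww f-f_\omega\|_\rho^2\ge\la^\beta\sum_j(\theta_j-a\omega_j)^2$. Two laws with affinity at least $3/4$ satisfy $\int dP\wedge dP'\ge9/32$. As in Assouad's lemma \cite{tsybakov}, the average over $\omega$ of $\E(\theta_j-a\omega_j)^2$ is then at least $\frac9{128}a^2$ for each $j$. The maximal risk is thus at least $\frac9{128}d\la^\beta a^2\ge\frac9{256}\la^{2r}$.
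\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
We adapt the two-scale mixture used for mean estimation in \cite{cdkl,ly}. We may assume that $|D_v|=2$ for all $v$. Let $\xi$ be an eigenfunction of $L$ with positive eigenvalue. We compare $f_\rho=0$ with $f_\rho=\theta\xi$. Both satisfy \eqref{source} when $\theta>0$ is small.

Put $\eta=2m^{-3/4}$ and draw $P_v=N(\mu_v,s_v^2)$ at random, independently over $v$. Take $s_v^2=1$ with probability $\eta$ and $s_v^2=m$ otherwise. Given $s_v$, take $\mu_v\sim N(0,(m-s_v^2)/2)$. Then $(P_v)\in\mathcal P_m$ with probability $1-o(1)$.

Let $\epsilon_1,\epsilon_2$ be the two noises of an agent. Given $s_v$, the variables $(\epsilon_1+\epsilon_2)/\sqrt2$ and $(\epsilon_1-\epsilon_2)/\sqrt2$ are independent, with laws $N(0,m)$ and $N(0,s_v^2)$. The first law does not depend on $s_v$. So the two variables are also independent unconditionally, with densities $\varphi_{\sqrt m}$ and $q=(1-\eta)\varphi_{\sqrt m}+\eta\varphi_1$. The first density has Fisher information $1/m$. For $\eta\le1/2$, the second has
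\[
\int\frac{(q')^2}q\le\frac2m+4\eta^2\int\frac{(\varphi_1')^2}{\varphi_{\sqrt m}}\le\frac2m+C\eta^2\sqrt m\le\frac Cm .
\]
A density $p$ with Fisher information $J$ satisfies $\int(\sqrt{p(\cdot-d)}-\sqrt p)^2\le d^2J/4$. Given the inputs, changing $f_\rho$ from $0$ to $\theta\xi$ shifts each of the $2m$ independent variables above by at most $\sqrt2\,\theta\|\xi\|_\infty$. The squared Hellinger distance between the two laws of the data is therefore at most $C\theta^2\|\xi\|_\infty^2$.

Fix $\theta$, independently of $m$, so small that the total variation distance is at most $1/4$. Under one of the two hypotheses, any estimator then has error at least $\theta\|\xi\|_\rho/2$ with probability at least $3/8$. Removing the event $(P_v)\notin\mathcal P_m$ leaves probability at least $1/4$ for large $m$. This probability is an average over the draw of $(P_v)$, so the supremum in the theorem is at least $1/4$.
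\end{proof}

\end{document}
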